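# NTK Alignments under SGD: A Trace Law on Every Dataset and the Critical Exponent Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Marreddy and Liu observed that the squared projections of residuals and labels on the eigenvectors of the Neural Tangent Kernel (NTK) matrix $K$ scale as the first and second powers of the eigenvalues. They deduced a trace formula for the loss of full-batch gradient descent. We ask what these laws imply for stochastic gradient descent (SGD). We prove that if the initial residual has second-moment matrix proportional to $K^\alpha$, with $0\le\alpha\le2$, then the expected loss of the last SGD iterate follows the gradient descent curve, up to absolute constants in value and in time. This holds on every dataset, with no assumption on the spectrum, the eigenvectors or the fourth moments of the features. The label exponent $2$ is the exact limit. Beyond it the law fails, and deep ReLU networks follow the curve of exponent $2$ instead. We also show that sampling noise itself generates both exponents, and that it sustains the residual law in directions where gradient descent erases it.

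## 1 Introduction

A very wide network trained on the square loss behaves like a linear model whose Gram matrix is the NTK matrix $K$ [11, 12]. The classical convergence bounds for this model use only the smallest eigenvalue of $K$, and they are much slower than observed training. Marreddy and Liu [14] explained the gap by two empirical laws. For the eigenpairs $(\lambda_i,v_i)$ of $K$, the label vector $y$ and the residual $r=f-y$,

$$(v_i^\top y)^2\sim\lambda_i^2,\qquad (v_i^\top r)^2\sim\lambda_i .$$

They call these *Label-NTK alignment* and *Residual-NTK alignment*. From the second they proved that gradient descent (GD) with step size $\eta$ has loss of order $\operatorname{tr}[(I-\eta K)^{2t}K]$. The first plays the same role for a network whose initial output is zero.

This leaves two points open. First, the argument treats each eigendirection separately, which is possible only with full batches. SGD moves error between directions at rates that depend on the eigenvectors, so its loss is not determined by spectral data [19]. Second, [14] reports that the residual law remains visible late in training. GD cannot maintain it on the full training set, because it multiplies $(v_i^\top r)^2$ by $(1-\eta\lambda_i)^{2t}$. We therefore ask:

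*Which alignment laws still determine the training curve when gradients are sampled, and can sampling sustain the alignment?*

In the NTK regime, the first part has an exact answer.

**Theorem 1.1 (Informal version of Theorems 4.4 and 4.6).** *Suppose $\mathbb E\,r_0r_0^\top=cK^\alpha$ with $0\le\alpha\le2$, and let $\eta$ be at most the inverse of the mini-batch smoothness constant. For every dataset, batch size and time $t$, SGD satisfies*

$$\tfrac c2\operatorname{tr}[(I-\eta K)^{2t}K^\alpha]\;\le\;\mathbb E\,\mathcal L(w_t)\;\le\;1800\,c\operatorname{tr}[(I-\eta K)^{\lfloor t/2\rfloor}K^\alpha].$$

*For $\alpha>2$, no such upper bound holds, whatever constants replace $1800$ and $1/2$.*

The hypothesis is what the law $(v_i^\top r_0)^2=c\lambda_i^\alpha$ gives after averaging over the signs of the projections. The left side is the loss of GD.

**Our contributions.**

- We prove the trace law for all alignment profiles between exponents $0$ and $2$, with the best possible exponential rate. We also show that these are the only nondecreasing profiles, up to constants, for which it holds.
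- For deep ReLU networks, we show on every dataset that no labels let SGD beat the curve of exponent $2$, up to constants.
- We show that sampling noise has exponent $2$ in directions not yet learned and exponent $1$ in directions already learned.
- We obtain a full-spectrum test loss bound for one-pass SGD whose only assumption on the features is boundedness.

### 1.1 Related works

**Optimization theories for SGD under interpolation:** Known bounds for arbitrary data either use only $\lambda_{\min}$ [17, 13] or do not use the spectrum. For the second kind, the works [2, 7] led to the optimal last-iterate rate $O(1/t)$ of Dereziński and Dong [8]. When $\alpha=1$, that rate reads $O(cn/(\eta t))$ on $n$ samples. Our bound reduces to this if each term of the trace is replaced by its maximum over $\lambda$.

Sharper last-iterate bounds assume more about the features $\phi$ and their covariance $\Gamma$. Berthier et al. [3] and Varre et al. [18] obtain rates faster than $1/t$ by controlling $\phi^\top\Gamma^{-a}\phi$ for some $a>0$. Wu et al. [20] assume $\mathbb E[\phi\phi^\top X\phi\phi^\top]\preceq C\operatorname{tr}(\Gamma X)\Gamma$ for all $X\succeq0$. On a training set with invertible $K$, this forces $C\ge n$. Precise curves are known for Gaussian or orthogonally invariant data [5, 15, 6], and under the closure approximation of Velikanov et al. [19].

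For power-law spectra, [18, 19] found a transition from a signal-dominated to a noise-dominated phase. In our notation it lies at $\alpha=2$, so the location of the threshold in those models is due to them. To our knowledge, no earlier result gives the trace law for arbitrary $K$.

**NTK alignment:** Concentration of labels on leading eigenvectors was noted in [1] and quantified in [14]. Our hypothesis with $\alpha=1$ is the isotropic model used in average-case analyses of deterministic methods [16]. The idea that the covariance of SGD noise resembles the loss times the Hessian appears in [19, 21]. Section 3 proves the lower half of this relation in each eigendirection, for deep ReLU kernels on every dataset.

## 2 Background

For a dataset $\{(x_j,y_j)\}_{j=1}^n$, let $\mathcal L(w)=\frac12\|f(w)-y\|^2$ and $r_t=f(w_t)-y$. At each step SGD draws $b$ indices $j_1,\dots,j_b$ independently and uniformly, and follows the resulting unbiased estimate of $\nabla\mathcal L$. We work in the NTK regime, by which we mean the linearized dynamics

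$$r_{t+1}=(I-\eta KS_t)r_t,\qquad S_t=\frac nb\sum_{k=1}^b e_{j_k}e_{j_k}^\top. \tag{1}$$

The matrix $K$ is fixed and positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_i$. The vector $r_0$ may be random, with finite second moments, and is independent of the batches. We write $\mathcal L_t=\frac12\mathbb E\|r_t\|^2$.

Separating equal and distinct draws gives

$$\mathbb E S_t=I,\qquad \mathbb E[S_tXS_t]=\frac nb\operatorname{Diag}(X)+\frac{b-1}{b}X. \tag{2}$$

Define

$$\kappa=\max_jK_{jj},\qquad \beta=\frac{n\kappa+(b-1)\lambda_1}{b},\qquad \gamma=2-\eta\beta .$$

Here $\beta\in[\lambda_1,n\kappa]$ is the usual mini-batch smoothness constant [13]. We always assume $0<\eta<2/\beta$, so that $0<\gamma<2$.

**Second-moment dynamics.** Put $H=\eta K$, $h_i=\eta\lambda_i$, $A=I-H$ and $D=I-\gamma H$. Let $z_t=H^{-1/2}r_t$ and $M_t=I-H^{1/2}S_tH^{1/2}$. The $M_t$ are i.i.d. and symmetric, and (2) gives

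$$z_{t+1}=M_tz_t,\qquad \mathbb EM_t=A,\qquad A^2\preceq\mathbb EM_t^2\preceq D\preceq I. \tag{3}$$

Thus $\mathbb Ez_tz_t^\top$ evolves by the map $\mathcal T(X)=\mathbb E[M_tXM_t]$. This map is self-adjoint for $\langle X,Y\rangle=\operatorname{tr}(XY)$. It is also *positive*, meaning that it preserves positive semidefiniteness. The classical bound follows at once from (3).

**Proposition 2.1 (cf. [17, 13]).** $\mathbb E\|z_t\|^2\le(1-\gamma\eta\lambda_n)^t\,\mathbb E\|z_0\|^2$.

Our aim is to replace $\lambda_n$ by the whole spectrum, and $\|z_t\|^2$ by the loss.

## 3 Label-NTK Alignment and Residual-NTK Alignment under SGD

Define

$$a_i(t)=\mathbb E(v_i^\top r_t)^2,\qquad \ell_j(t)=\mathbb E\,r_{t,j}^2,\qquad m_i(t)=n\sum_jv_{ij}^2\,\ell_j(t).$$

Equations (1) and (2) give the standard recursion (cf. [18, 19])

$$a_i(t+1)=\rho_i\,a_i(t)+\frac{h_i^2}{b}\,m_i(t),\qquad \rho_i=1-2h_i+\frac{b-1}{b}h_i^2. \tag{4}$$

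The average of $m_i(t)$ over $i$ is $2\mathcal L_t$. Also $m_i(t)\le2\mu_i\mathcal L_t$, where $\mu_i=n\|v_i\|_\infty^2$ measures how localized $v_i$ is.

**Assumption 3.1.** The smallest entry $\kappa_0=\min_{j,k}K_{jk}$ is positive, and $\eta\lambda_1\le1/4$.

Under this assumption, $\frac12\le1-2h_i\le\rho_i\le(1-h_i)^2$. We set $\nu=(\eta n\kappa_0)^2/b$.

For a fully-connected ReLU network with $L\ge2$ hidden layers and unit inputs, $\kappa=L+1$ and $\kappa_0\ge1/(3\pi)$ on every dataset (Appendix A.7). With $\eta=1/(4\beta)$, the assumption holds and $\nu$ is bounded below in terms of $L$ and $b$ alone.

### 3.1 Sampling noise generates both exponents

Define

$$\Phi_i(t)=\frac{2h_i^2}{b}\sum_{s<t}\rho_i^{\,t-1-s}\mathcal L_s .$$

*Two data points.* If $n=2$ and $K_{11}=K_{22}$, the eigenvectors are $(1,\pm1)/\sqrt2$. Then $m_i(t)=2\mathcal L_t$, and (4) gives

$$a_i(t)=\rho_i^ta_i(0)+\Phi_i(t). \tag{5}$$

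The first term is what remains of the initial condition, and the second is supplied by sampling.

*General datasets.* The residual could now avoid the samples on which $v_i$ is supported. It cannot do so for two consecutive steps, because every update moves every prediction.

**Lemma 3.2.** *Under Assumption 3.1, $m_i(t)+m_i(t+1)\ge\nu\mathcal L_t$ for all $i$ and $t$.*

*Proof.* By (1) and (2),

$$2\ell_j(t)+2\ell_j(t+1)\ge\mathbb E(r_{t+1,j}-r_{t,j})^2\ge\frac{n\eta^2}{b}\sum_kK_{jk}^2\ell_k(t)\ge\frac{2n\eta^2\kappa_0^2}{b}\mathcal L_t.$$

Multiply by $nv_{ij}^2/2$ and sum over $j$. ∎

**Theorem 3.3.** *Under Assumption 3.1, for every initial residual, every $i$ and every $t\ge2$,*

$$\frac{\nu}{16}\Phi_i(t)\le a_i(t)-\rho_i^ta_i(0)\le\mu_i\Phi_i(t).$$

The proof is in Appendix A.1. Both exponents of [14] appear in $\Phi_i$.

- **Directions not yet learned.** If $h_it\le1$, then $\rho_i^t\ge1/16$. So $\Phi_i(t)$ is within a factor $16$ of $\lambda_i^2\cdot\frac{2\eta^2}{b}\sum_{s<t}\mathcal L_s$.
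- **Directions already learned.** Suppose $h_it\ge1$ and the loss falls more slowly than direction $i$ is learned, in the sense that $B^{-1}\mathcal L_t\le\mathcal L_s\le B(1-h_i)^{s-t}\mathcal L_t$ for all $s<t$. Summing geometric series shows that $\Phi_i(t)$ is within a factor $3B$ of $\lambda_i\cdot\frac\eta b\mathcal L_t$.

### 3.2 Persistence of Residual-NTK alignment

If the residual law holds initially, no condition on the decay of the loss is needed. The localization factor $\mu_i$ can also be removed for most eigenvectors.

**Theorem 3.4.** *Suppose Assumption 3.1 holds and $\mathbb E\,r_0r_0^\top=cK$ with $c>0$. For all $i$ and $0\le s\le t$,*

$$\max\Big\{c(1-h_i)^{2t},\ \frac{\nu\eta}{4b}\mathcal L_t\Big\}\le\frac{\mathbb E(v_i^\top r_t)^2}{\lambda_i}\le c(1-h_i)^{2(t-s)}+\chi_i\frac{2\eta}{b}\mathcal L_s ,$$

*where $\chi_i=m_i(s)/(2\mathcal L_s)$. We have $\chi_i\le\mu_i$ for all $i$. For every $\delta>0$, we have $\chi_i\le1/\delta$ for all but $\delta n$ indices.*

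The proof is in Appendix A.2. Under GD, the middle ratio equals $c(1-h_i)^{2t}$ and vanishes exponentially in the learned directions. Under SGD it has a floor that is the same for all $i$.

Suppose $\mathcal L_{\lfloor t/2\rfloor}$ and $\mathcal L_t$ are comparable, as they are for polynomial decay. Then, once the exponential term is negligible, the floor is attained up to constants wherever $\chi_i$ is bounded. These directions again lie on a line of slope one in a log-log plot, at a height set by the current loss.

## 4 Optimization Theory for SGD on Wide Neural Networks

Assumption 3.1 is not needed in this section, except in Corollary 4.7. Call $g:(0,\infty)\to(0,\infty)$ *admissible* if $g(\lambda)$ is nondecreasing and $g(\lambda)/\lambda^2$ is nonincreasing. Examples are $c\lambda^\alpha$ for $0\le\alpha\le2$, and sums of these.

**Condition 4.1 (Alignment with profile $g$).** $\mathbb E\,r_0r_0^\top\preceq g(K)$.

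*Remark 4.2 (Signs).* Suppose $(v_i^\top r_0)^2\le g(\lambda_i)$ for all $i$, as in [14]. Giving these projections independent uniform signs $\epsilon_i$ yields Condition 4.1, and changes neither the alignment plot nor the GD loss.

The SGD loss, averaged over batches, is a quadratic form $\epsilon^\top B\epsilon$ with $B\succeq0$. By [10], such a form exceeds $\operatorname{tr}B+2\sqrt{x\operatorname{tr}B^2}+2x\|B\|$ with probability at most $e^{-x}$. So at each time, the upper bounds below hold for all but a fraction $\delta$ of the sign patterns, with an extra factor $2+3\log(1/\delta)$. Exceptional patterns do exist (Appendix A.7).

*Remark 4.3 (Fixed labels).* For exponent one, random initialization is enough. The initial output of an infinitely wide network is centered, with covariance $\Sigma\preceq K$, since $\Sigma$ is the contribution of the output layer to $K$. For fixed labels, Cauchy–Schwarz gives

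$$\mathbb E\,r_0r_0^\top=\Sigma+yy^\top\preceq(1+y^\top K^{-1}y)K.$$

As noted in [14], the label law $(v_i^\top y)^2\le c\lambda_i^2$ gives $y^\top K^{-1}y\le c\operatorname{tr}K$.

We can now state the main theorem.

**Theorem 4.4.** *Suppose Condition 4.1 holds with an admissible $g$. For every $K$, every $b$, every $\eta<2/\beta$ and all integers $0\le s<t$,*

$$\frac12\sum_i(1-\eta\lambda_i)^{2t}\,\mathbb E(v_i^\top r_0)^2\;\le\;\mathcal L_t\;\le\;\frac{450}{\gamma^3}\Big(\frac{t}{t-s}\Big)^2\operatorname{tr}\big[(I-\gamma\eta K)^sg(K)\big].$$

*Proof.* See Appendix A.3. ∎

The rate $\gamma$ and the range of step sizes are best possible. Indeed, for $K=\kappa I$, equation (2) gives $\mathcal L_t=(1-\gamma\eta\kappa)^t\mathcal L_0$.

The upper bound in Theorem 1.1 is the case $\eta\le1/\beta$ and $s=\lfloor t/2\rfloor$. For Residual-NTK alignment, the constant can be made much smaller.

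**Theorem 4.5.** *If $\mathbb E\,r_0r_0^\top\preceq cK$ and $\eta\le1/\beta$, then for all integers $0\le s<t$,*

$$\mathcal L_t\le\frac c2\Big(1+\frac{\eta\beta}{\gamma}\cdot\frac{t}{t-s}\Big)\operatorname{tr}\big[(I-\eta K)^{\gamma s}K\big].$$

*Proof.* See Appendix A.5. ∎

For $s=\lfloor t/2\rfloor$, the bracket is at most $3$. If $\eta\beta\to0$ and $t-s\sim\sqrt{\eta\beta}\,t$, the bracket tends to $1$ and $\gamma s\sim2t$. The bound then takes the form of the GD bound of [14], including its constant.

**The critical exponent.** The restriction on $g(\lambda)/\lambda^2$ is necessary.

**Theorem 4.6.** *For a nondecreasing $g:(0,\infty)\to(0,\infty)$, the following are equivalent.*

1. *There is a constant $B$ such that $g(x\lambda)\le Bx^2g(\lambda)$ for all $x\ge1$ and $\lambda>0$.*
2. *There are constants $C,c'>0$ such that $\mathcal L_t\le C\operatorname{tr}[e^{-c'\eta tK}g(K)]$ for all $n,K,b,t$, all $\eta\le1/\beta$, and all $r_0$ with $\mathbb E\,r_0r_0^\top=g(K)$.*

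*Proof.* See Appendix A.6. ∎

For deep ReLU networks, we can also identify the curve beyond the threshold.

**Corollary 4.7.** *Under Assumption 3.1, every initial residual satisfies, for $t\ge2$,*

$$\mathcal L_t\ge\frac{\nu}{16b}\operatorname{tr}[(I-2H)^tH^2]\,\mathcal L_0.$$

*If $\mathbb E\,r_0r_0^\top=cK^\alpha$ with any $\alpha\ge2$, then also, for $0\le s<t$,*

$$\mathcal L_t\le\frac{900}{\gamma^3b\nu}\Big(\frac t{t-s}\Big)^2\operatorname{tr}[(I-\gamma H)^sH^2]\,\mathcal L_0 .$$

*Proof.* For the first bound, keep only the term $\mathcal L_0$ in $\Phi_i(t)$ and sum Theorem 3.3 over $i$.

For the second, note that $c\lambda_1^\alpha\le2\mathcal L_0$. Testing $K$ on the all-ones vector gives $\lambda_1\ge n\kappa_0$. Hence $cK^\alpha\preceq2\mathcal L_0K^2/\lambda_1^2\preceq2\mathcal L_0H^2/(b\nu)$, and Theorem 4.4 applies. ∎

So Label-NTK alignment already gives the fastest relative loss curve that SGD can have on a given dataset, up to constants in value and time.

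**Time complexity bound.** An upper bound on the eigenvalues is enough to count iterations.

**Corollary 4.8.** *Suppose Condition 4.1 holds with $g(\lambda)=c\lambda^\alpha$. Suppose also that $\lambda_i\le C_2i^{-q}$, that $0<1/q<\alpha\le2$, and that $\eta\le1/\beta$. Then $\mathcal L_t\le\varepsilon$ for all $t\ge T_\varepsilon$, where*

$$T_\varepsilon=2+O_{\alpha,q}\Big(\eta^{-1}\big(cC_2^{1/q}/\varepsilon\big)^{q/(\alpha q-1)}\Big).$$

*Proof.* Let $u=\eta\lfloor t/2\rfloor$. Since $x^\alpha e^{-x}\le1$, Theorem 4.4 gives

$$\frac{\mathcal L_t}{1800c}\le\sum_i\lambda_i^\alpha e^{-u\lambda_i}\le\int_0^\infty\min\{u^{-\alpha},C_2^\alpha x^{-\alpha q}\}\,dx=\frac{\alpha q}{\alpha q-1}C_2^{1/q}u^{1/q-\alpha}.$$

Solving for $u$ gives the claim. ∎

For $\alpha=1$, this is the power of $\varepsilon$ that [14] obtains for GD. Here each step uses only $b$ samples, and there is no logarithmic factor.

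## 5 Generalization Theory for One-Pass SGD

The proof of Theorem 4.4 uses only (3), so it also applies to fresh samples. Consider the linearized model

$$f(w;x)=f(w_0;x)+\phi(x)^\top(w-w_0),$$

with features $\phi(x)\in\mathbb R^p$ satisfying $\|\phi(x)\|^2\le\kappa$. Let $\Gamma=\mathbb E\,\phi(x)\phi(x)^\top$, which we take to be invertible by restricting to its range.

Let the target be $f(w^*;\cdot)$, where $w^*$ may be random and is independent of the samples. The test loss is $\mathcal L_{\rm test}(w)=\frac12\|\Gamma^{1/2}(w-w^*)\|^2$. Put $r_0=\Gamma^{1/2}(w_0-w^*)$.

**Theorem 5.1.** *Suppose $\mathbb E\,r_0r_0^\top\preceq g(\Gamma)$ with $g$ admissible. One pass of SGD over $N\ge1$ independent samples, with step size $1/\kappa$, gives*

$$\mathbb E\,\mathcal L_{\rm test}(w_N)\le1800\operatorname{tr}\big[(I-\Gamma/\kappa)^{\lfloor N/2\rfloor}g(\Gamma)\big].$$

*Proof.* Take $H=\Gamma/\kappa$, $z_t=\sqrt\kappa\,(w_t-w^*)$ and $M_t=I-\phi(x_t)\phi(x_t)^\top/\kappa$. Since $M_t^2\preceq M_t$, (3) holds with $\gamma=1$. ∎

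Under Label-NTK alignment and eigenvalue decay $O(i^{-q})$, the bound is $O(N^{-2+1/q})$, uniformly in $p$. It requires none of the feature regularity assumed in [3, 18].

## 6 Conclusion and Limitations

Alignment with exponent at most $2$ determines the SGD training curve on every dataset, up to constants, and stronger alignment does not. Sampling noise produces exponents $2$ and $1$ on the two sides of the threshold $\eta\lambda t=1$.

**Limitations.** We analyze linearized dynamics with independent sampling, and our bounds are in expectation over batches. Finite-width corrections and random reshuffling are not treated. The constant $\nu$ deteriorates for large batches and small steps. Section 3 concerns the full NTK matrix, while the plots in [14] use submatrices of 100 samples. It therefore establishes a mechanism for persistence, without showing that this mechanism dominates in those experiments.

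## A Proofs

### A.1 Proof of Theorem 3.3

By (4), $a_i(t)-\rho_i^ta_i(0)=h_i^2F/b$, where $F=\sum_{s<t}\rho_i^{t-1-s}m_i(s)$. The upper bound follows from $m_i(s)\le2\mu_i\mathcal L_s$.

For the lower bound, Lemma 3.2 and $\rho_i\le1$ give

$$2F\ge\sum_{s\le t-2}\rho_i^{t-1-s}\big(m_i(s)+m_i(s+1)\big)\ge\nu\sum_{s\le t-2}\rho_i^{t-1-s}\mathcal L_s .$$

It remains to restore the term $s=t-1$. We have $\frac nb(H^2)_{jj}\le h_1\eta\beta\le\frac12$. Summing (4) over $i$ therefore gives

$$2\mathcal L_{s+1}\le2\mathcal L_s+\frac nb\sum_j(H^2)_{jj}\ell_j(s)\le3\mathcal L_s.$$

Since $\rho_i\ge\frac12$, it follows that $\mathcal L_{t-1}\le3\rho_i\mathcal L_{t-2}$. So the sum over $s\le t-2$ is at least a quarter of the sum over $s<t$. Hence $h_i^2F/b\ge\nu\Phi_i(t)/16$. ∎

### A.2 Proof of Theorem 3.4

We have $\mathbb E\,r_tr_t^\top=\frac c\eta H^{1/2}\mathcal T^t(I)H^{1/2}$. Since $\mathcal T(I)\preceq I$ and $\mathcal T$ is positive, these matrices are nonincreasing in $t$. Hence so are $a_i$, $\ell_j$ and $m_i$.

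*Lower bounds.* Lemma 3.2 now gives $m_i(t)\ge\nu\mathcal L_t/2$. Inserting $a_i(t+1)\le a_i(t)$ in (4) gives

$$h_i^2m_i(t)/b\le(1-\rho_i)a_i(t)\le2h_ia_i(t).$$

Together these yield $a_i(t)\ge\nu h_i\mathcal L_t/(4b)$. The other lower bound follows from $\mathbb E[r_t\mid r_0]=A^tr_0$ and Jensen's inequality.

*Upper bound.* Iterating (4) from time $s$ and using monotonicity,

$$a_i(t)\le\rho_i^{t-s}a_i(0)+\frac{h_i^2\,m_i(s)}{b(1-\rho_i)} .$$

Now use $\rho_i\le(1-h_i)^2$ and $1-\rho_i\ge h_i$. The $\chi_i$ have average $1$, so the last claim is Markov's inequality. ∎

### A.3 Proof of Theorem 4.4

The lower bound is Jensen's inequality, as above. For the upper bound, we split the error into a part that has always stayed in fast directions and a part that has entered slow ones. Three lemmas are needed. They are proved in Appendix A.4.

The first is a matrix analogue of Hoffman's inequality [9], which bounds the number of walks of length $t$ in a graph by the sum of the $t$-th powers of the degrees. Its case $k=1$ is Proposition 2.1.

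**Lemma A.1.** *Let $\mathcal S$ be a positive self-adjoint map on symmetric matrices. Suppose $\mathcal S(I)\preceq\Delta$, where $\Delta$ has eigenvalues $d_1\ge d_2\ge\cdots$. For all $k$ and $t$, the $k$ largest eigenvalues of $\mathcal S^t(I)$ sum to at most $\sum_{i\le k}d_i^t$. In particular, $\operatorname{tr}\mathcal S^t(I)\le\operatorname{tr}\Delta^t$.*

**Lemma A.2.** *Let $\mathcal S(X)=\mathbb E[NXN]$, where $N$ is a random symmetric matrix with $\mathbb EN^2\preceq\Delta\preceq I$. Put $W=I-\mathcal S(I)$. Then $\sum_{u\ge0}\mathcal S^u(W)\preceq I$, and for $0\le s<t$,*

$$\langle W,\mathcal S^t(W)\rangle\le\frac{4\operatorname{tr}\Delta^s}{(t-s)^2}.$$

Fix $t\ge1$ and put $\theta=1/(4t)$. Let $P$ be the spectral projection of $H$ onto eigenvalues larger than $\theta$, and let $Q=I-P$. Define

$$\Xi_u=M_u-A,\qquad \mathcal V(X)=\mathbb E[\Xi_uX\Xi_u],\qquad \mathcal U(X)=AXA+(1+\tfrac\gamma4)\mathcal V(X).$$

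Both maps are positive and self-adjoint. By (3),

$$\mathcal V(I)\preceq D-A^2\preceq(2-\gamma)H. \tag{6}$$

**Lemma A.3.** *If $X=QXQ\succeq0$ and $0\le u\le t$, then $\langle H,\mathcal U^u(X)\rangle\le\frac{14}{\gamma}\langle H,X\rangle$.*

Write $G=g(K)$ and $g_*=g(\theta/\eta)$. Admissibility gives

$$PH^{-1}G\preceq\frac{g_*}{\theta^2}PH,\qquad g_*P\preceq PG,\qquad \frac{g_*}{\theta^2}QH^2\preceq QG. \tag{7}$$

Decompose $z_u=z_u'+z_u''$, where $z_0'=Pz_0$ and $z_{u+1}'=PM_uz_u'$. Since $QAz_u'=0$,

$$z_0''=Qz_0,\qquad z_{u+1}''=Az_u''+\Xi_uz_u''+Q\Xi_uz_u'. \tag{8}$$

Let $X_u$ and $Z_u$ be the second-moment matrices of $z_u'$ and $z_u''$. Then

$$\mathcal L_t=\tfrac12\mathbb E\,z_t^\top Hz_t\le\langle H,X_t\rangle+\langle H,Z_t\rangle. \tag{9}$$

*Bounding the fast part.* Apply Lemma A.2 on the range of $P$, with $N=PM_uP$ and $\Delta=PD$. This is allowed because $\mathbb EN^2\preceq P(\mathbb EM_u^2)P\preceq PD$. The same inequality gives $W\succeq\gamma PH$. By Condition 4.1 and (7),

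$$X_0\preceq PH^{-1}G\preceq\frac{g_*}{\gamma\theta^2}W,\qquad X_u=\mathcal S^u(X_0).$$

Lemma A.2 and the second inequality in (7) now give

$$\langle H,X_t\rangle\le\frac{g_*}{\gamma^2\theta^2}\langle W,\mathcal S^t(W)\rangle\le\frac{64}{\gamma^2}\Big(\frac t{t-s}\Big)^2\operatorname{tr}[PGD^s]. \tag{10}$$

*Bounding the flow into slow directions.* Lemma A.2 also gives $\sum_uX_u\preceq\frac{g_*}{\gamma\theta^2}I$. Put $Y_u=Q\mathcal V(X_u)Q$. By (6) and the third inequality in (7),

$$\sum_u\langle H,Y_u\rangle\le\frac{g_*}{\gamma\theta^2}\langle QH,\mathcal V(I)\rangle\le\frac{2g_*}{\gamma\theta^2}\operatorname{tr}[QH^2]\le\frac2\gamma\operatorname{tr}[QG]. \tag{11}$$

This step explains the threshold. The loss sent into slow directions is bounded by a profile of exponent $2$, and an admissible $g$ dominates that profile.

*Bounding the remainder.* In (8), $\Xi_u$ is centered and independent of $(z_u',z_u'')$. So the cross terms with $Az_u''$ vanish. For the other two terms, use

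$$(\xi+\zeta)(\xi+\zeta)^\top\preceq(1+\tfrac\gamma4)\xi\xi^\top+(1+\tfrac4\gamma)\zeta\zeta^\top.$$

Since $\gamma<2$, this gives $Z_{u+1}\preceq\mathcal U(Z_u)+\frac6\gamma Y_u$. Iterating,

$$Z_t\preceq\mathcal U^t(Z_0)+\frac6\gamma\sum_{u<t}\mathcal U^{t-1-u}(Y_u).$$

The matrices $Z_0$ and $Y_u$ are supported on the range of $Q$, and $\langle H,Z_0\rangle\le\operatorname{tr}[QG]$. By Lemma A.3 and (11),

$$\langle H,Z_t\rangle\le\frac{14}\gamma\Big(1+\frac{12}{\gamma^2}\Big)\operatorname{tr}[QG]\le\frac{224}{\gamma^3}\operatorname{tr}[QG]\le\frac{448}{\gamma^3}\operatorname{tr}[QGD^s]. \tag{12}$$

The last step uses $(1-\gamma h)^s\ge1-2\theta t=\frac12$ for $h\le\theta$. Substituting (10) and (12) into (9) proves the theorem. ∎

### A.4 Proofs of Lemmas A.1–A.3

*Proof of Lemma A.1.* Let $\Pi$ and $\Pi'$ be orthogonal projections of ranks $k$ and $l$. Positivity and Ky Fan's maximum principle give

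$$\langle\Pi,\mathcal S(\Pi')\rangle\le\langle\Pi,\Delta\rangle\le\sum_{i\le k}d_i.$$

By self-adjointness, the same bound holds with $l$ in place of $k$. So it holds with $\min(k,l)$.

Let $X\succeq0$ have eigenvalues $x_1\ge x_2\ge\cdots$, extended by zero. Then $X=\sum_l(x_l-x_{l+1})\Pi_l$, with projections $\Pi_l$ of rank $l$. Therefore

$$\langle\Pi,\mathcal S(X)\rangle\le\sum_l(x_l-x_{l+1})\sum_{i\le\min(k,l)}d_i=\sum_{i\le k}d_ix_i .$$

We induct on $t$, the case $t=0$ being trivial. Take $X=\mathcal S^t(I)$, so that $\sum_{i\le l}x_i\le\sum_{i\le l}d_i^t$ for all $l$. The $d_i$ are nonnegative and nonincreasing, so summation by parts gives $\sum_{i\le k}d_ix_i\le\sum_{i\le k}d_i^{t+1}$. Maximizing over $\Pi$ completes the induction. ∎

*Proof of Lemma A.2.* We have $W\succeq0$ and $\sum_{u<k}\mathcal S^u(W)=I-\mathcal S^k(I)\preceq I$. This proves the first claim.

Put $\omega(u)=\langle W,\mathcal S^u(W)\rangle\ge0$. Apply Lemma A.1, and then the first claim in both arguments of the inner product:

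$$\operatorname{tr}\Delta^s\ge\langle I,\mathcal S^s(I)\rangle\ge\sum_{u,u'\ge0}\omega(s+u+u')=\sum_{k\ge0}(k+1)\,\omega(s+k).$$

The map $\mathcal S$ is a contraction in Frobenius norm, because

$$|\langle X,\mathcal S(Y)\rangle|\le(\mathbb E\|XN\|_F^2)^{1/2}(\mathbb E\|YN\|_F^2)^{1/2}\le\|X\|_F\|Y\|_F.$$

Hence, whenever $2j\le t$,

$$\omega(t)=\langle\mathcal S^jW,\mathcal S^{t-2j}\mathcal S^jW\rangle\le\omega(2j).$$

Let $\tau=t-s$, and keep the terms of the series with $k\le\tau$ and $s+k$ even. Their weights sum to $(\lfloor\tau/2\rfloor+1)^2$ if $s$ is even, and to $\lceil\tau/2\rceil(\lceil\tau/2\rceil+1)$ if $s$ is odd. Both are at least $\tau^2/4$, so $\operatorname{tr}\Delta^s\ge\tau^2\omega(t)/4$. ∎

*Proof of Lemma A.3.* By (3) and (6),

$$\mathcal U(I)=\mathbb EM_u^2+\tfrac\gamma4\mathcal V(I)\preceq I-\tfrac\gamma2H.$$

Telescoping gives $\sum_{k\ge0}\mathcal U^k(H)\preceq\frac2\gamma I$.

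Next we dominate the whole GD trajectory of $X$ by one matrix. Since $A^k=I-\sum_{l<k}HA^l$, Cauchy–Schwarz gives, for all $k\le t$,

$$A^kXA^k\preceq X^*:=2X+2t\sum_{l<t}HA^lXA^lH.$$

Because $X=QXQ$ and $\|A\|\le1$,

$$\langle H,X^*\rangle\le(2+2t^2\theta^2)\langle H,X\rangle\le3\langle H,X\rangle.$$

Finally, expand

$$\mathcal U^u(X)=A^uXA^u+(1+\tfrac\gamma4)\sum_{k<u}\mathcal U^{u-1-k}\big(\mathcal V(A^kXA^k)\big).$$

Replace each $A^kXA^k$ in the sum by $X^*$, pair with $H$, and use self-adjointness. Since $(1+\frac\gamma4)\mathcal V(I)\preceq2H$ by (6),

$$\langle H,\mathcal U^u(X)\rangle\le\langle H,X\rangle+\frac2\gamma\langle2H,X^*\rangle\le\Big(1+\frac{12}\gamma\Big)\langle H,X\rangle\le\frac{14}\gamma\langle H,X\rangle.$$

This is the claimed bound. ∎

### A.5 Proof of Theorem 4.5

Let $F(u)=\operatorname{tr}\mathcal T^u(I)$. Lemma A.1 and Jensen's inequality give

$$\operatorname{tr}A^{2u}\le F(u)\le\operatorname{tr}D^u.$$

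The matrices $\mathcal T^u(I)$ are nonincreasing. So for $u\le t$,

$$F(u)-F(u+1)=\langle I-\mathcal T(I),\mathcal T^u(I)\rangle\ge\gamma\langle H,\mathcal T^t(I)\rangle.$$

Summing over $s\le u<t$, and using $\mathbb Ez_0z_0^\top\preceq\frac c\eta I$,

$$\mathcal L_t\le\frac c{2\eta}\langle H,\mathcal T^t(I)\rangle\le\frac c{2\eta}\cdot\frac{\operatorname{tr}[D^s-A^{2t}]}{\gamma(t-s)}.$$

Here $\gamma\ge1$, and every eigenvalue $h$ of $H$ satisfies $\gamma h\le1$. Two applications of Bernoulli's inequality give

$$(1-\gamma h)^s-(1-h)^{2t}\le(1-h)^{\gamma s}-(1-h)^{2t}\le(2t-\gamma s)\,h\,(1-h)^{\gamma s}.$$

Since $2t-\gamma s=\gamma(t-s)+\eta\beta t$, the theorem follows. ∎

### A.6 Proof of Theorem 4.6

*Statement 1 implies statement 2.* The function $\tilde g(\lambda)=\sup_{x\ge1}x^{-2}g(x\lambda)$ is admissible, and $g\le\tilde g\le Bg$. The case $t=0$ is trivial. For $t\ge1$, apply Theorem 4.4 to $\tilde g$ with $s=\lfloor t/2\rfloor$. Since $\gamma\ge1$ and $H\preceq I$, we have $D^s\preceq e^{1/2}e^{-tH/2}$, which gives statement 2.

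*Statement 2 implies statement 1.* Take $n=2$ and $b=1$. Let $K$ have eigenvalues $x\lambda$ and $\lambda$, with eigenvectors $(1,\pm1)/\sqrt2$. Choose $\eta=1/(4x\lambda)\le1/\beta$ and $t=\lceil4x\rceil$, so that $h_1=1/4$ and $h_2=1/(4x)$.

We have $2\mathcal L_0\ge g(x\lambda)$. Also $(1-2h)^{1/h}\ge1/16$ for $0<h\le1/4$. By (5),

$$\frac{g(x\lambda)}{512x^2}\le h_2^2(1-2h_2)^{t-1}\mathcal L_0\le\mathcal L_t\le Cg(\lambda)+Ce^{-c'x}g(x\lambda).$$

There is $x_0\ge1$, depending only on $C$ and $c'$, such that the last term is at most half of the left side for $x\ge x_0$. For such $x$, we get $g(x\lambda)\le1024Cx^2g(\lambda)$.

For $1\le x<x_0$, monotonicity gives $g(x\lambda)\le g(x_0\lambda)$. So statement 1 holds with $B=1024Cx_0^2$. ∎

### A.7 Two auxiliary facts

*Entries of the ReLU kernel.* For unit inputs with inner product $u$, the NTK of a bias-free ReLU network with $L$ hidden layers is $\Theta_L$ [11, 4]. Here $\Theta_0=\Sigma_0=u$, and

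$$\Sigma_l=k_1(\Sigma_{l-1}),\qquad\Theta_l=\Theta_{l-1}k_0(\Sigma_{l-1})+\Sigma_l,$$

$$k_0(u)=1-\frac{\arccos u}{\pi},\qquad k_1(u)=uk_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$

Both $k_0$ and $k_1$ are nonnegative and nondecreasing. So $\Sigma_l\ge k_1(0)=1/\pi$ for $l\ge2$. Also $\Theta_1=2k_1(u)-\sqrt{1-u^2}/\pi\ge-1/\pi$.

If $\Theta_1<0$, then $u<0$, so $\Sigma_1<1/2$ and $k_0(\Sigma_1)\le2/3$. Hence $\Theta_2\ge1/(3\pi)$ in all cases, and $\Theta_l\ge1/\pi$ for $l\ge3$. At $u=1$, the recursion gives $\Theta_L=L+1$.

*Exceptional sign patterns.* Let $v_\pm=(e_1\pm e_2)/\sqrt2$ and $\sigma=n^{-1/4}$. Take $b=1$, $\eta=1/n=1/\beta$, and

$$K=I-(1-\sigma)v_-v_-^\top,\qquad r_0=\sqrt{n-1}\,v_++\sqrt\sigma\,v_-.$$

Choose an orthonormal basis of $v_-^\perp$ in which all coordinates of $v_+$ are equal. Then $(v_i^\top r_0)^2=\lambda_i$ for every $i$.

For $v_n=v_-$, Jensen's inequality gives

$$m_n(s)=\tfrac n2\big(\ell_1(s)+\ell_2(s)\big)\ge\tfrac n2\mathbb E(v_+^\top r_s)^2\ge\tfrac{n(n-1)}2(1-1/n)^{2s}.$$

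Take $t=\lceil n/\sigma\rceil$, iterate (4), and keep the terms $s<n$. This gives $\mathcal L_t=\Omega(\sigma^2n)=\Omega(\sqrt n)$. On the other hand, for every fixed $c'>0$,

$$\operatorname{tr}[e^{-c'\eta tK}K]\le ne^{-c'/\sigma}+\sigma\to0\qquad\text{as } n\to\infty.$$

So the magnitudes $(v_i^\top r_0)^2$ alone cannot give the trace law for every sign pattern.
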